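# A modified scaled conjugate gradient method: convergence without sufficient descent and worst-case complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Babaie-Kafaki and Ghanbari proposed a scaled memoryless BFGS preconditioned conjugate gradient method in which the gradient difference is shifted by $C\|g_k\|^rs_k$. They proved $\liminf\|g_k\|=0$ under the Wolfe conditions, assuming a bounded level set, a Lipschitz gradient and sufficient descent. Here, for the same method and with no descent assumption, this conclusion is obtained for every continuously differentiable function with a bounded level set, and for every function bounded below with a uniformly continuous gradient.

For functions bounded below with a $\nu$-Hölder gradient, in dimension at least two, the number of iterations needed to reach $\|g_k\|<\varepsilon$ is shown to be $\Theta(\varepsilon^{1-3/\nu-2r})$ in the worst case over the functions and the Wolfe steplengths. For Lipschitz gradients this is $\Theta(\varepsilon^{-2-2r})$, and it becomes $\Theta(\varepsilon^{-2-r})$ under the strong Wolfe conditions. Finally, it is shown that the lower limit cannot be replaced by a limit for the original method, but can be after a small change of the shift.

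## 1 Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them a standard tool for the problem $\min_{x\in\mathbb R^n}f(x)$ when $n$ is large. Throughout, $f$ is continuously differentiable, $\|\cdot\|$ is the Euclidean norm, and

$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\quad g_k=\nabla f(x_k),\quad y_k=g_{k+1}-g_k. \tag{1.1}$$

The steplength $\alpha_k>0$ satisfies the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta g_k^Ts_k, \tag{1.2}$$

$$g_{k+1}^Ts_k\ge\sigma g_k^Ts_k, \tag{1.3}$$

with $0<\delta<\sigma<1$. The strong Wolfe conditions replace (1.3) by $|g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|$.

Building on Shanno [17] and on Birgin and Martínez [3], Andrei [1] developed scaled CG methods with the directions

$$d_0=-g_0,\qquad d_{k+1}=-Q_{k+1}g_{k+1}, \tag{1.4}$$

$$Q_{k+1}=\theta_{k+1}V_k^TV_k+\frac{s_ks_k^T}{s_k^Tw_k},\qquad V_k=I-\frac{w_ks_k^T}{s_k^Tw_k}, \tag{1.5}$$

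where $w_k=y_k$. Two classical scaling parameters [15] are

$$\theta_{k+1}^-=\frac{s_k^Tw_k}{\|w_k\|^2},\qquad \theta_{k+1}^+=\frac{\|s_k\|^2}{s_k^Tw_k}.$$

To handle nonconvex functions, Babaie-Kafaki and Ghanbari [2] used the modified secant equation of Li and Fukushima [11]. Under (1.3), their choice reduces to

$$w_k=y_k+\mu_ks_k, \tag{1.6}$$

with $\mu_k=C\|g_k\|^r$ for constants $C,r>0$, and $\theta_{k+1}=\theta_{k+1}^+$. As in [2], we call this method M1. Theorem 2.1 of [2] states that M1 satisfies

$$\liminf_{k\to\infty}\|g_k\|=0 \tag{1.7}$$

under three hypotheses: the level set $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ is bounded, $\nabla f$ is Lipschitz continuous on an open convex neighborhood of $\mathcal L$, and the directions satisfy the sufficient descent condition

$$g_k^Td_k\le-\bar c\,\|g_k\|^2,\quad k\ge0, \tag{1.8}$$

for some $\bar c>0$. Condition (1.8) is verified in [2] only for uniformly convex functions, and no rate is given.

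Several related results are known. Dai et al. [6] removed (1.8) from the analysis of classical two-term CG methods. Kou and Dai [10] and Nakayama et al. [13] proved convergence of other modified memoryless quasi-Newton methods for Lipschitz gradients. Mannel [12] proved $\|g_k\|\to0$ when $f$ is bounded below and $\nabla f$ is uniformly continuous on $\mathcal L$, for a limited memory BFGS method that leaves out badly conditioned pairs $(s_k,y_k)$. CG methods that test the direction, and restart or correct it, can achieve $O(\varepsilon^{-2})$ complexity for Lipschitz gradients [5, 9]. The results of [5, 9, 12] rely on safeguards that (1.4)–(1.6) do not contain. On the negative side, Diao [7] showed that without a shift the iteration can keep $\|g_k\|=1$ forever on a function bounded below with a Lipschitz gradient.

Here, we remove both (1.8) and the Lipschitz condition from the theorem of [2], and we allow unbounded level sets when $f$ is bounded below with a uniformly continuous gradient. Removing (1.8) alone is not hard, since for a Lipschitz gradient the condition number of $Q_{k+1}$ is bounded while $\|g_k\|\ge\varepsilon$. Without Lipschitz continuity this bound is lost. We use instead the fact that a step with small $y_k$ doubles the slope of the search direction. This is a quantitative form of the automatic restart effect studied by Powell [16], Shanno [18], and Gilbert and Nocedal [8]. It also yields complexity bounds, which we match by examples. We know of no earlier sharp complexity bounds for M1.

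Section 2 contains the convergence theorems and the upper bounds. Section 3 contains the lower bounds and an example with a nonstationary cluster point. Conclusions are drawn in Section 4.

## 2 Global convergence and complexity

We treat all methods of the form (1.1)–(1.6) with

$$\mu_k\ge\varphi(\|g_k\|),\qquad \theta_{k+1}^-\le\theta_{k+1}\le\theta_{k+1}^+, \tag{2.1}$$

where $\varphi:(0,\infty)\to(0,\infty)$ is nondecreasing. For M1, $\varphi(t)=Ct^r$. The shift used in the experiments of [2] corresponds to $\varphi(t)=C\min\{t,t^3\}$. The iteration stops if $g_k=0$, and statements about limits refer to infinite runs.

**Assumption B1:** The function $f$ is bounded below, and $\Delta$ is a number with $f(x_0)-\inf f\le\Delta$.

**Assumption B2:** For every $t>0$ there is $L(t)>0$ such that, for all $x,x'\in\mathcal L$,

$$\|\nabla f(x)-\nabla f(x')\|\ge t\ \Longrightarrow\ \|\nabla f(x)-\nabla f(x')\|\le L(t)\|x-x'\|.$$

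A Lipschitz constant depending on the accuracy is in the spirit of Nesterov [14]. Assumption B2 holds in each of the following cases.

(a) *The set $\mathcal L$ is bounded.* Then $\mathcal L$ is compact, so B1 holds too. By uniform continuity, there is $\rho>0$ such that gradients at points of $\mathcal L$ within distance $\rho$ differ by less than $t$. Take $L(t)=2\max_{\mathcal L}\|\nabla f\|/\rho$.

(b) *The gradient is uniformly continuous on a convex set containing $\mathcal L$.* Choose $\rho$ in the same way for this set. A gradient difference of at least $t$ forces $\|x-x'\|>\rho$. Subdividing the segment bounds the difference by $t\lceil\|x-x'\|/\rho\rceil$, so we may take $L(t)=2t/\rho$.

(c) *For some $\nu\in(0,1]$ and $H>0$, and all $x,x'\in\mathcal L$,*

$$\|\nabla f(x)-\nabla f(x')\|\le H\|x-x'\|^\nu. \tag{2.2}$$

Raising (2.2) to the power $1/\nu$ shows that $L(t)=H^{1/\nu}t^{1-1/\nu}$ works.

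Under B1 the method is well defined. Indeed, if $d_k$ is a descent direction, a Wolfe step exists and $s_k^Tw_k>s_k^Ty_k>0$. Hence $Q_{k+1}$ is positive definite. All iterates lie in $\mathcal L$.

Our analysis follows the slope

$$b_k=-g_k^Td_k/\|d_k\|>0.$$

For a fixed $k$, put

$$u=\frac{s_k}{\|s_k\|},\quad P=I-uu^T,\quad a=g_{k+1}^Tu,\quad m=b_k+\mu_k\|s_k\|.$$

Condition (1.3) reads $a\ge-\sigma b_k$. Therefore

$$\|y_k\|\ge u^Ty_k=a+b_k\ge(1-\sigma)b_k,\qquad a+m\ge(1-\sigma)\max\{m,|a|\}. \tag{2.3}$$

Also put

$$p=\frac{Py_k}{a+m},\quad \chi_k=\sqrt{1+\|p\|^2},\quad \tau=\frac{\theta_{k+1}^+}{\theta_{k+1}},\quad z=Pg_{k+1}-ap,\quad R=\sqrt{\|z\|^2+\tau a^2}.$$

Then $w_k=(a+m)(u+p)$. It follows that $\theta^+_{k+1}/\theta^-_{k+1}=\chi_k^2$, and so $1\le\tau\le\chi_k^2$. Since $a+m=u^Ty_k+\mu_k\|s_k\|$, we have

$$\chi_k\le\frac{\|y_k\|}{u^Ty_k},\qquad \chi_k\le1+\frac{\|y_k\|}{\mu_k\|s_k\|}. \tag{2.4}$$

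**Lemma 2.1.** *For the method (1.1)–(1.6), (2.1), if $g_{k+1}\ne0$, then*

$$d_{k+1}=-\theta_{k+1}\big(z+(\tau a-p^Tz)u\big),\qquad g_{k+1}^Td_{k+1}=-\theta_{k+1}R^2, \tag{2.5}$$

*and*

$$b_{k+1}\ge\frac{R}{\sqrt2\,\chi_k}\ge\frac{\sqrt\tau\,\|g_{k+1}\|}{2\chi_k^2}. \tag{2.6}$$

*If step $k$ satisfies the strong Wolfe conditions, then also*

$$\|g_{k+1}\|\le\sigma\|g_k\|+3\chi_kb_{k+1}. \tag{2.7}$$

*Proof.* We have $V_k=I-(u+p)u^T$ and $g_{k+1}=z+a(u+p)$, where $z$ and $p$ are orthogonal to $u$. Thus $V_kg_{k+1}=z$ and $V_k^Tz=z-(p^Tz)u$. The last term of $Q_{k+1}$ equals $\theta_{k+1}\tau uu^T$, which proves (2.5).

By the Cauchy–Schwarz inequality, $(\tau a-p^Tz)^2\le(\tau+\|p\|^2)R^2$. Hence

$$\|d_{k+1}\|^2\le\theta_{k+1}^2(\tau+\chi_k^2)R^2\le2\theta_{k+1}^2\chi_k^2R^2.$$

This gives the first inequality in (2.6). The second follows from

$$\|g_{k+1}\|\le\|z\|+\chi_k|a|\le R\sqrt{1+\chi_k^2/\tau}\le\sqrt{2/\tau}\,\chi_kR.$$

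Finally, $(a+m)z=mPg_{k+1}+aPg_k$, and therefore

$$g_{k+1}=au+\Big(1+\frac am\Big)z-\frac amPg_k.$$

The strong Wolfe conditions give $|a|\le\sigma m$, so $\|g_{k+1}\|\le2R+\sigma\|g_k\|$. Now (2.7) follows from (2.6), because $2\sqrt2<3$. ∎

From now on, for a given $\varepsilon>0$ we write

$$\eta=\frac{1-\sigma}4,\qquad L=L(\eta\varepsilon),\qquad K=1+\frac{L}{\varphi(\varepsilon)},\qquad E=\frac{L\Delta}{\delta(1-\sigma)\varepsilon^2}.$$

Call step $k$ *short* if $\|y_k\|<\eta\varepsilon$, and *long* otherwise. By (2.3), (2.4) and B2,

$$b_k<\varepsilon/4\quad\text{if step $k$ is short}, \tag{2.8}$$

$$\chi_k\le K\quad\text{if step $k$ is long and }\mu_k\ge\varphi(\varepsilon). \tag{2.9}$$

If $L$ is a Lipschitz constant of $\nabla f$ on $\mathcal L$, then (2.9) holds for short steps as well. In general, short steps are controlled by the next lemma.

**Lemma 2.2.** *Suppose that B2 holds. Let $i\le j$, let the steps $i,\dots,j-1$ be short, and let $\|g_k\|\ge\varepsilon$ for $i\le k\le j$. Then*

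$$b_{k+1}\ge2b_k,\qquad i\le k<j. \tag{2.10}$$

*If in addition $b_j<\varepsilon/4$, then*

$$\|g_j-g_i\|\le\max\{\eta\varepsilon,Kb_j\}. \tag{2.11}$$

*Proof.* Fix $k$ with $i\le k<j$. From (2.3), $\|ap\|\le\|y_k\|/(1-\sigma)<\varepsilon/4$. So

$$R\ge\|z+au\|=\|g_{k+1}-ap\|\ge3\varepsilon/4,$$

and (2.6) yields

$$b_{k+1}\ge\frac{\varepsilon}{2\chi_k}. \tag{2.12}$$

By (2.3) and (2.4), $\chi_k\le\varepsilon/(4b_k)$. This proves (2.10).

Inequality (2.3) also gives $\|p\|\le\varepsilon/(4m)$, and thus $\chi_k\le2\max\{1,\varepsilon/(4m)\}$. So (2.12) implies $b_{k+1}\ge\min\{\varepsilon/4,m\}$. If $b_j<\varepsilon/4$, then $b_{k+1}<\varepsilon/4$ by (2.10), and consequently

$$b_{k+1}\ge m\ge b_k+\varphi(\varepsilon)\|s_k\|.$$

Summing over $k$ gives $\varphi(\varepsilon)\|x_j-x_i\|\le b_j$. Together with B2, this proves (2.11). ∎

Let $N(\varepsilon)$ be the first index $k$ with $\|g_k\|<\varepsilon$. We can now prove the main theorem.

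**Theorem 2.1.** *Suppose that B1 and B2 hold. Every method (1.1)–(1.6), (2.1), and in particular M1, satisfies*

$$N(\varepsilon)\le16K^2E\quad\text{for all }\varepsilon>0. \tag{2.13}$$

*Consequently, it either stops at a stationary point or satisfies (1.7). Moreover:*

*(i) If $\theta_{k+1}=\theta_{k+1}^-$ for all $k$, then $N(\varepsilon)\le16KE$.*

*(ii) Under the strong Wolfe conditions, if $L$ is a Lipschitz constant of $\nabla f$ on $\mathcal L$, then $N(\varepsilon)\le24KE/(1-\sigma)$.*

*(iii) Under the strong Wolfe conditions, in general, $N(\varepsilon)\le32K(1+2\log_2K)E/(1-\sigma)$.*

*Proof.* Let $N\ge1$ be any integer such that $\|g_k\|\ge\varepsilon$ for all $k<N$. It suffices to bound $N$. Let $J$ be the set of indices $k<N$ of long steps. Since $b_0=\|g_0\|\ge\varepsilon$, (2.8) shows that $0\in J$.

For $k\in J$, Assumption B2 gives $\|s_k\|\ge\eta\varepsilon/L$. By (1.2), step $k$ then lowers $f$ by at least $\delta b_k\eta\varepsilon/L$. Hence

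$$\sum_{k\in J}b_k\le4\varepsilon E. \tag{2.14}$$

Split the remaining indices below $N$ into maximal blocks of consecutive short steps. If a block is followed by $j\in J$, its slopes sum to at most $b_j$, by (2.10). If a block ends at $N-1$, its slopes sum to at most $2b_{N-1}<\varepsilon\le b_0$, by (2.10) and (2.8). No block precedes step $0$, so each element of $J$ is used at most once. Therefore

$$\sum_{k<N}b_k\le8\varepsilon E. \tag{2.15}$$

Next, we claim that

$$b_k\ge\frac{\varepsilon}{2K^2},\qquad k<N. \tag{2.16}$$

This is true for $k=0$. After a long step it follows from (2.6) and (2.9), and a short step preserves it by (2.10). Combining (2.15) and (2.16) gives (2.13). In an infinite run no gradient vanishes, so finiteness of $N(\varepsilon)$ for all $\varepsilon$ implies (1.7).

In case (i), $\tau=\chi_k^2$. The same induction gives $b_k\ge\varepsilon/(2K)$, and the bound follows from (2.15).

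In case (ii), $\chi_k\le K$ for all $k<N$. Sum (2.7) over $k\le N-2$ and add $\|g_0\|=b_0$. This gives

$$(1-\sigma)N\varepsilon\le(1-\sigma)\sum_{k<N}\|g_k\|\le3K\sum_{k<N}b_k\le24K\varepsilon E.$$

In case (iii), let $i<j$ be consecutive elements of $J$. From (2.7), (2.9) and (2.10),

$$\|g_{i+1}\|\le\sigma\|g_i\|+3Kb_j.$$

If $j>i+1$, step $j-1$ is short, so (2.11) applies to the indices $i+1$ and $j-1$. Adding $\|y_{j-1}\|<\eta\varepsilon$ gives $\|g_j-g_{i+1}\|\le2\eta\varepsilon+Kb_j$. This also holds trivially if $j=i+1$. Thus

$$\|g_j\|\le\sigma\|g_i\|+4Kb_j+(1-\sigma)\varepsilon/2.$$

Summing these inequalities, adding $\|g_0\|=b_0$, and using (2.14), we obtain

$$(1-\sigma)|J|\varepsilon\le16K\varepsilon E+(1-\sigma)|J|\varepsilon/2.$$

So $|J|\le32KE/(1-\sigma)$. By (2.8), (2.10) and (2.16), a block of $l$ short steps satisfies $2^{l-1}\varepsilon/(2K^2)<\varepsilon/4$, that is, $l<2\log_2K$. Each block follows an element of $J$, and hence $N\le|J|(1+2\log_2K)$. ∎

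By case (a), M1 therefore satisfies (1.7) for every continuously differentiable function with a bounded level set. The shift cannot be dropped from Theorem 2.1, because the example in [7, Theorem 1] satisfies B1 and B2.

Under (2.2), with $\varphi(t)=Ct^r$, we have $E=O(\varepsilon^{-1-1/\nu})$ and $K=O(\varepsilon^{1-1/\nu-r})$ as $\varepsilon\to0$. This gives the following rates.

**Corollary 2.1.** *Suppose that B1 and (2.2) hold, and let $\mu_k=C\|g_k\|^r$. As $\varepsilon\to0$, the number $N(\varepsilon)$ satisfies the following bounds, with constants independent of $n$.*

| Scaling and line search | $\nu=1$ | $0<\nu<1$ |
|---|---|---|
| $\theta^+$ (M1), Wolfe | $O(\varepsilon^{-2-2r})$ | $O(\varepsilon^{1-3/\nu-2r})$ |
| $\theta^+$ (M1), strong Wolfe | $O(\varepsilon^{-2-r})$ | $O(\varepsilon^{-2/\nu-r}\log(1/\varepsilon))$ |
| $\theta^-$, Wolfe | $O(\varepsilon^{-2-r})$ | $O(\varepsilon^{-2/\nu-r})$ |

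We now turn to the whole sequence of gradients.

**Theorem 2.2.** *Suppose that B1 and B2 hold, and consider an infinite run of a method (1.1)–(1.6), (2.1).*

*(i) If $\nabla f$ is Lipschitz continuous on $\mathcal L$, then $\min\{\|g_k\|,\|g_{k+1}\|\}\to0$.*

*(ii) If $\mu_k\ge\varphi(\|g_{k+1}\|)$ for all $k$, as happens for $\mu_k=C\max\{\|g_k\|,\|g_{k+1}\|\}^r$, then $\|g_k\|\to0$. No Lipschitz condition is needed here.*

*Proof.* First, $b_k\to0$. Indeed, suppose $b_k\ge\beta>0$ and put $t=(1-\sigma)\beta$. By (2.3), B2 and (1.2), step $k$ lowers $f$ by at least $\delta\beta t/L(t)$. This can happen only finitely often.

Fix $\varepsilon>0$. In case (i), take $L$ to be the Lipschitz constant. If $\|g_k\|$ and $\|g_{k+1}\|$ are both at least $\varepsilon$, then $\chi_k\le K$ and $b_{k+1}\ge\varepsilon/(2K^2)$. So there are only finitely many such $k$.

In case (ii), it suffices to show that $\|g_j\|\ge2\varepsilon$ implies $b_j\ge\varepsilon/(4K^2)$. Let $i\le j$ be the least index such that the steps $i,\dots,j-1$ are short and $\|g_k\|\ge\varepsilon$ for $i\le k\le j$. Then $b_j\ge b_i$ by (2.10). There are three possibilities.

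- If $i=0$, then $b_i\ge\varepsilon$.
- If step $i-1$ is long, then $\mu_{i-1}\ge\varphi(\|g_i\|)\ge\varphi(\varepsilon)$. So (2.6) and (2.9) give $b_i\ge\varepsilon/(2K^2)$.
- If step $i-1$ is short, then $\|g_{i-1}\|<\varepsilon$ by minimality of $i$. Hence $\|g_i\|<5\varepsilon/4$ and $\|g_j-g_i\|>3\varepsilon/4>\eta\varepsilon$. By (2.11), either $b_j\ge\varepsilon/4$ or $b_j\ge3\varepsilon/(4K)$.

The required bound holds in each case. ∎

## 3 Worst-case examples

As in the complexity examples of Cartis et al. [4], we first prescribe iterates and gradients and then interpolate them. We work in the plane spanned by the coordinate vectors $e_1,e_2$ of $\mathbb R^n$, $n\ge2$. Fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,1/8]$ and $S=1$ on $[1/5,\infty)$, and put $\psi(x)=1-S(\|x\|)$.

The next lemma provides two orbits. The first is a shifted version of the zigzag orbit of Diao [7], to which it reduces when $\kappa=0$. The second uses steps with $g_{k+1}^Ts_k\ge0$ to lower the normalized slope from order $\kappa$ to order $\kappa^2$.

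**Lemma 3.1.** *Let $\varepsilon,\ell>0$ satisfy $\kappa:=C\varepsilon^{r-1}\ell\le1/200$, and let $j\in\{1,2\}$. There are planar sequences $\{g_k\}$ and $\{s_k\}$ such that $s_k$ is a positive multiple of the direction $d_k$ computed from these data by M1, and*

$$\|g_k\|=\varepsilon,\quad\|s_k\|=\ell,\quad e_1^Ts_k\ge\ell/2,\quad g_{k+1}^Ts_k\ge0.$$

*The numbers $c_k=b_k/\varepsilon$ satisfy*

$$\sum_{k<N}c_k\le13+64\kappa^jN,\qquad N\ge0. \tag{3.1}$$

*For $j=1$, we have $g_{k+1}^Ts_k=0$ for all $k$, and the same sequences serve for every scaling in (2.1).*

*Proof.* We maintain an orthonormal pair $(u_k,v_k)$ such that

$$s_k=\ell u_k,\qquad g_k=\varepsilon(-c_ku_k+qv_k),\qquad q=\sqrt{1-c_k^2}.$$

Initially $u_0=e_1$, $v_0=e_2$ and $c_0=1$. For a parameter $t\in[0,1)$, set

$$h=\sqrt{1-t^2},\quad g_{k+1}=\varepsilon(tu_k-hv_k),\quad \rho=\frac{h+q}{t+c_k+\kappa},\quad\zeta=h-t\rho.$$

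In the notation of Section 2, $a=\varepsilon t$, $p=-\rho v_k$ and $z=-\varepsilon\zeta v_k$. If $\tau=1$ or $t=0$, then (2.5) shows that $d_{k+1}$ is a positive multiple of $(\rho\zeta-t)u_k+\zeta v_k$.

Both coefficients will be positive for our choices of $t$. We then define $\omega_k\in(0,\pi/2)$ by $\cot\omega_k=\rho-t/\zeta$, and put

$$u_{k+1}=\cos\omega_k\,u_k+\sin\omega_k\,v_k,\qquad v_{k+1}=\sin\omega_k\,u_k-\cos\omega_k\,v_k.$$

Since $g_{k+1}^Tv_{k+1}>0$, the required form is preserved, and (2.5) gives

$$c_{k+1}=\frac{t^2+\zeta^2}{\zeta}\sin\omega_k. \tag{3.2}$$

The orientation of the pair changes at each step. So the polar angle of $u_k$ is $\sum_{i<k}(-1)^i\omega_i$.

*Case $j=1$.* Always take $t=0$. Then $\zeta=1$ and

$$\tan\omega_k=\frac{c_k+\kappa}{1+\sqrt{1-c_k^2}},\qquad c_{k+1}=\sin\omega_k.$$

The map $c_k\mapsto c_{k+1}$ is increasing and $c_1<c_0$. So $c_k$ and $\omega_k$ decrease, and all polar angles lie in $[0,\omega_0]$. Here $\tan\omega_0=1+\kappa$, so $\omega_0\le\pi/4+\kappa$. For $k\ge1$,

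$$\tan\omega_k\le\tan(\omega_{k-1}/2)+\kappa\le\tfrac12\tan\omega_{k-1}+\kappa.$$

Thus $\tan\omega_k\le2^{-k}+2\kappa$, and

$$c_k\le2^{1-k}+2\kappa. \tag{3.3}$$

This implies (3.1).

*Case $j=2$.* Take $t=0$ until the first index $k_0$ with $c_{k_0}\le3\kappa$, which exists by (3.3). For $k<k_0$, (3.3) gives $\kappa<2^{1-k}$ and hence $c_k\le3\cdot2^{1-k}$. So $\sum_{k\le k_0}c_k\le13$.

We claim that, whenever $0<c_k\le3\kappa$, some $t$ gives $c_{k+1}=64\kappa^2$ and $\omega_k\le8\kappa$. At $t=0$ we have $\zeta=1$, while at $t=c_k+\kappa$ we have $\zeta=(h-q)/2<0$. Hence $\zeta-t$ has a first zero $\bar t\in(0,4\kappa)$. On $[0,\bar t]$ we have $\zeta>0$, $\zeta\ge t$ and $h+q\ge3/2$, so

$$\rho-\frac t\zeta\ge\frac3{16\kappa}-1\ge\frac1{8\kappa}.$$

Thus $\omega_k$ is defined on this interval and is at most $8\kappa$. At $t=\bar t$, (3.2) gives $c_{k+1}=2\bar t\sin\omega_k\le64\kappa^2$. At $t=0$, it gives

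$$c_{k+1}\ge\frac1{1+\rho}\ge\frac1{1+2/\kappa}\ge\frac\kappa3\ge64\kappa^2.$$

The claim follows from the intermediate value theorem.

Since $64\kappa^2\le3\kappa$, the claim applies at every $k\ge k_0$, and (3.1) follows. For $k>k_0$ the value of $c_k$ is constant, so we may use the same $t$ each time. Then $\omega_k$ is constant for $k>k_0$, and all polar angles lie in $[-16\kappa,\omega_0+16\kappa]$.

In both cases the polar angles have modulus at most $\pi/4+17\kappa<\pi/3$. Therefore $e_1^Ts_k\ge\ell/2$. ∎

**Theorem 3.1.** *Fix $n\ge2$, $\nu\in(0,1]$, positive numbers $H,\Delta,C,r$, and $0<\delta<\sigma<1$. Put $\Lambda=H^{1/\nu}\varepsilon^{1-1/\nu}$. For $j\in\{1,2\}$ and every sufficiently small $\varepsilon>0$, there are a function $f\in C^\infty(\mathbb R^n)$ and a run of M1 on $f$ with Wolfe steps such that*

$$N(\varepsilon)\ge A_\nu\,\frac{\Lambda\Delta}{\varepsilon^2}\Big(\frac{\Lambda}{C\varepsilon^r}\Big)^j, \tag{3.4}$$

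*where $A_\nu>0$ depends only on $\nu$. The function has bounded level sets, satisfies (2.2) on $\mathbb R^n$, and has $f(x_0)-\inf f\le\Delta$. For $j=1$, the steps satisfy the strong Wolfe conditions, and the result holds for every scaling in (2.1).*

*Proof.* The numbers $\ell$ and $N$ will be chosen below. Take the sequences of Lemma 3.1, let $x_0=0$, and put $\xi_k=x_k/\ell$. Define

$$F(\xi)=-\sum_{k<N}c_kS\big(e_1^T(\xi-\xi_k)\big)+\sum_{k\le N}\psi(\xi-\xi_k)\frac{g_k^T(\xi-\xi_k)}{\varepsilon}+\int_0^{\|\xi\|-N}S(t)\,dt,$$

and $f(x)=\varepsilon\ell F(x/\ell)$. This function is smooth and tends to infinity with $\|x\|$.

The first coordinates of the points $\xi_k$ increase by at least $1/2$ per step, and $\|\xi_k\|\le N$ for $k\le N$. Consequently,

$$f(x_k)=-\varepsilon\ell\sum_{i<k}c_i,\qquad\nabla f(x_k)=g_k,\qquad k\le N.$$

For $k<N$ we get $f(x_{k+1})-f(x_k)=g_k^Ts_k$. By Lemma 3.1, these steps satisfy the Wolfe conditions, and the strong ones when $j=1$. Continue from $x_N$ with arbitrary strong Wolfe steps. The resulting run has $N(\varepsilon)\ge N+1$.

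In each of the two sums defining $F$, the gradients of the summands have disjoint supports. The integral term has bounded first and second derivatives, uniformly in $N$. Hence $\|\nabla F\|\le A$ and $\|\nabla^2F\|\le A$ for a constant $A\ge1$ depending only on $S$. It follows that

$$\|\nabla f(x)-\nabla f(x')\|\le2A\varepsilon\min\{1,\|x-x'\|/\ell\}\le2A\varepsilon\ell^{-\nu}\|x-x'\|^\nu.$$

Also, (3.1) gives $f(x_0)-\inf f\le\varepsilon\ell(14+64\kappa^jN)$. Now choose

$$\ell=\Big(\frac{2A\varepsilon}H\Big)^{1/\nu}=\frac{(2A)^{1/\nu}\varepsilon}{\Lambda},\qquad N=\Big\lfloor\frac{\Delta}{128\,\varepsilon\ell\kappa^j}\Big\rfloor.$$

Then (2.2) holds, and $\kappa=(2A)^{1/\nu}C\varepsilon^r/\Lambda\to0$ as $\varepsilon\to0$. For small $\varepsilon$ we have $\kappa\le1/200$ and $14\varepsilon\ell\le\Delta/2$, so $f(x_0)-\inf f\le\Delta$. Finally, $N(\varepsilon)\ge N+1$ gives (3.4) with $A_\nu=(2A)^{-3/\nu}/128$. ∎

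The case $j=2$ matches the first row of Corollary 2.1. The case $j=1$ matches the other two rows, apart from the logarithm for $\nu<1$. For small $\varepsilon$, the dependence on $H$, $\Delta$ and $C$ matches that of Theorem 2.1 in the same sense.

Our last example shows that Theorem 2.2(ii) fails for the shift of M1, even under all the hypotheses of [2, Theorem 2.1].

**Theorem 3.2.** *For any $C,r>0$ and $0<\delta<\sigma<1$, there are a function $f\in C^\infty(\mathbb R^2)$, with bounded level sets and a Lipschitz gradient, and an infinite run of M1 on $f$ that satisfies the strong Wolfe conditions and (1.8), and has $\|g_k\|=1$ for every odd $k$.*

*Proof.* Put $\lambda_j=1+2^{-j}$ and $\varepsilon_j=2^{-j^2-4}$. We construct

$$x_{2j}=((-1)^j\lambda_j,\,h_j),\qquad x_{2j+1}=(0,h_j),\qquad g_{2j+1}=e_2,$$

and nonzero vectors $g_{2j}$, such that $d_{2j}$ is a positive multiple of $(-1)^{j+1}e_1$ and the norms $\gamma_j=\|g_{2j}\|$ satisfy

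$$4(\gamma_j+2C\gamma_j^r)\le\varepsilon_j. \tag{3.5}$$

Start with any $h_0$ and with $g_0=\gamma_0e_1$, where $\gamma_0>0$ is small.

Suppose that $x_{2j}$ and $g_{2j}$ have been constructed. For step $2j$ we have $u=(-1)^{j+1}e_1$, $a=0$, $z=e_2$ and $0<m\le\gamma_j+2C\gamma_j^r$. By (2.5), $d_{2j+1}$ is a positive multiple of $u-t_je_2$, where

$$t_j=\frac{m}{1-e_2^Tg_{2j}}\in(0,2m].$$

Take $s_{2j+1}=\lambda_{j+1}(u-t_je_2)$. Then $x_{2j+2}$ has the required form, and

$$0<h_j-h_{j+1}=-g_{2j+1}^Ts_{2j+1}\le\varepsilon_j.$$

To choose $g_{2j+2}$, let $Q(g)$ be the matrix (1.5) of M1 formed from $s=s_{2j+1}$ and $w=g-e_2+Cs$. At $g=0$ we have $s^Tw>0$. So $Q(g)$ is continuous and positive definite on every sufficiently small closed ball centered at $0$. For small $t>0$, the map $g\mapsto tQ(g)^{-1}u$ sends such a ball into itself. By Brouwer's theorem it has a fixed point, which is necessarily nonzero.

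Take this point as $g_{2j+2}$. Then $d_{2j+2}=-tu$, as required. By taking the ball small enough, we also ensure (3.5) for $j+1$ and

$$|g_{2j+2}^Ts_{2j+1}|\le\sigma(h_j-h_{j+1}),\qquad2\gamma_{j+1}\le(1-\delta)(h_j-h_{j+1}). \tag{3.6}$$

This completes the induction.

Translate all points vertically so that $h_j\to0$. Then $0<h_j<2\varepsilon_j\le1/8$. Define

$$f(x)=\psi(x)e_2^Tx+\sum_{j\ge0}\psi\big(2^j(x-x_{2j})\big)\big(h_j+2\gamma_j+g_{2j}^T(x-x_{2j})\big)+\int_0^{\|x\|-3}S(t)\,dt.$$

The $j$th summand is supported where $|e_1^Tx|-1\in2^{-j}[4/5,6/5]$. These sets are disjoint from each other and from the support of $\psi$. For each fixed $l$, the derivatives of order $l$ of the $j$th summand are $O(2^{jl}\varepsilon_j)$, which is summable. So $f$ is $C^\infty$ with a bounded Hessian, and it tends to infinity with $\|x\|$. Moreover,

$$\nabla f(x_k)=g_k,\qquad f(x_{2j})=h_j+2\gamma_j,\qquad f(x_{2j+1})=h_j.$$

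Step $2j$ lowers $f$ by $2\gamma_j\ge-g_{2j}^Ts_{2j}$, and $g_{2j+1}^Ts_{2j}=0$. So it satisfies the strong Wolfe conditions. Step $2j+1$ satisfies them by (3.6).

It remains to check (1.8). Let $H$ be a Lipschitz constant of $\nabla f$. Since $\|g_k\|\le1$, we have $\theta_{k+1}\ge1/(H+C)$. For even $k$, $R=\|g_{k+1}\|$. For odd $k$, $\mu_k=C$, so (2.4) and (2.6) give $R^2\ge\|g_{k+1}\|^2/(2(1+H/C)^2)$. Now (1.8) follows from (2.5) and $d_0=-g_0$. ∎

## 4 Conclusions and future work

The scaled CG method of [2] has been shown to satisfy $\liminf\|g_k\|=0$ under the Wolfe conditions and Assumptions B1 and B2, which hold for every continuously differentiable function with a bounded level set. The lower limit cannot be improved to a limit for this method. The limit is obtained when the shift uses the larger of the two latest gradient norms.

For functions bounded below with a $\nu$-Hölder gradient and $n\ge2$, the worst-case iteration count is $\Theta(\varepsilon^{1-3/\nu-2r})$. For Lipschitz gradients, either the strong Wolfe conditions or the scaling $\theta^-$ lowers the order from $\varepsilon^{-2-2r}$ to exactly $\varepsilon^{-2-r}$. In particular, for $r>0$ these methods do not share the $O(\varepsilon^{-2})$ guarantee of safeguarded CG methods.

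Two questions remain. First, for M1 with strong Wolfe steps and $\nu<1$, the upper and lower bounds differ by a logarithmic factor. Second, the lower bounds use a function depending on $\varepsilon$ and an unfavorable choice among the admissible steplengths. Better rates may hold for a fixed function or for a particular line search procedure.
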